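# Error exponents of channel position finding: an exact formula for local feedback and a quantum penalty for the third cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel position finding asks which of $m$ cells holds a target channel, when the others hold a background channel and every cell is probed once per round. We determine the optimal error exponent among protocols that probe and measure each cell separately and use classical feedback between rounds. The formula is single-letter, covers every exponential growth rate of $m$, and applies to any two finite-dimensional channels that one use cannot distinguish perfectly. For classical channels it is the limit over all adaptive protocols. It implies that local feedback searches any subexponential number of cells with the same exponent as two. For jointly teleportation-covariant channels the unrestricted exponent is also the same for every fixed $m$, so one might expect this of all channels. We prove that it fails. For a pair of measure-and-prepare qubit channels, three cells are strictly harder than two, even with arbitrary adaptivity and quantum memory. For classical-quantum channels and fixed $m$, the loss is at most a factor $\sqrt2$.

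---

Zhuang and Pirandola introduced channel position finding (CPF) as a model for memory readout, target search and spectroscopy [1,2]. In Ref. [1] they bounded the error of every adaptive protocol and showed that adaptivity is useless for jointly teleportation-covariant channels. For other channels their bound contains an additive simulation error and does not give the rate at which the error decays. They left open what adaptivity can gain.

For states, the corresponding theory is complete. The error exponent of a finite ensemble is the Chernoff exponent [3,4] of its hardest pair, as shown by Li [5] and sharpened by Cheng and Liu [6]. For two channels with classical inputs the exponent is also known, and adaptivity does not improve it [7,8].

With three or more channels, different pairs of hypotheses call for different inputs. Nitinawarat, Atia and Veeravalli [9] showed that adaptivity then helps even classically, and gave upper and lower bounds on the exponent. Cohen and Zhao [10] solved an anomaly search with a random stopping time. The related fixed-length problem for codes with feedback goes back to Berlekamp [11]; see Ref. [12] for recent work.

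In this paper we solve fixed-length CPF for local measurements with classical feedback, at every growth rate of the number of cells. We then show that its main feature, the reduction to two cells, is lost in the fully quantum problem. The hardest-pair law in CPF therefore holds for all quantum states and for all classical channels, but fails for channels with a classical input and a quantum output.

*Preliminaries.—* One of $m\ge2$ cells, chosen uniformly, contains the channel $\Phi^{(T)}$, and the others contain $\Phi^{(B)}$. All dimensions are finite and logarithms are natural. A general protocol runs for $u$ rounds, uses every cell once per round, and applies arbitrary joint quantum operations between rounds [1].

Let $P_u(m)$ be the least error probability of such a protocol. For fixed $m$, let $E_m$ be its exponent, the asymptotic value of $-u^{-1}\log P_u(m)$. Lower bounds on an exponent refer to the limit inferior and upper bounds to the limit superior. Extra background cells can be simulated, so $E_m$ cannot increase with $m$.

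A pair of channels is *classical-quantum* (cq) if both measure the input in the same basis $\{|x\rangle\}$ and then output states $T_x$ and $B_x$, respectively. We always assume that $T_x$ and $B_x$ are non-orthogonal for every $x$.

*Local feedback protocols.—* An *experiment* $x$ on one cell consists of a probe, possibly entangled with an idler, and a measurement with finitely many outcomes. Its outcome distribution is $T_x(z)$ on the target and $B_x(z)$ on a background cell. Fix any set $\mathcal X$ of experiments, for example all of them, or all those without an idler.

A *local feedback protocol* assigns an experiment from $\mathcal X$ to each cell at the start of each round. The assignment may depend on the outcomes of all cells in all earlier rounds. Let $P^{\mathcal X}_u(m)$ be the infimum of the error probability over these protocols. For $0<s<1$ define

$$\varphi_x(s)=-\log\sum_zT_x(z)^sB_x(z)^{1-s},\qquad \varphi(s)=\sup_{x\in\mathcal X}\varphi_x(s),$$

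$$K=\sup_{0<s<1}\,[\varphi(s)+\varphi(1-s)].\tag{1}$$

We assume $\varphi(1/2)<\infty$, which holds whenever one use cannot distinguish the two channels perfectly. Each $\varphi_x$ is concave and nonnegative. Hence $\varphi(s)\le2\varphi(1/2)$, and $\varphi_x(s)/s$ is nonincreasing. In particular,

$$\varphi(s)+\varphi(1-s)\le\varphi(s)/s\qquad(0<s\le1/2).\tag{2}$$

*Exact exponent.—* Our first result is the following. All proofs are in the Supplementary Material.

**Theorem 1.** *Suppose $\varphi(1/2)<\infty$. If $m_u\ge2$ and $u^{-1}\log m_u\to R\in[0,\infty)$, then $-u^{-1}\log P_u^{\mathcal X}(m_u)$ converges to*

$$E(R)=\sup_{0<\theta<1}\left[\min\Big\{K,\frac{\varphi(\theta)}\theta\Big\}-\frac{1-\theta}{\theta}R\right].\tag{3}$$

*In particular $E(0)=K$. Moreover, for every $\theta\in(0,1)$ and $E<\min\{K,\varphi(\theta)/\theta\}$ there is a constant $C$ such that, for all $m\ge2$ and $u\ge0$,*

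$$P_u^{\mathcal X}(m)\le C\,m^{(1-\theta)/\theta}e^{-uE}.\tag{4}$$

With two cells, the exponent $K$ is approached by giving the cells two different experiments. With many cells, one does not know in advance which two will be confused. Theorem 1 says that feedback removes this difficulty entirely when $m$ is subexponential.

The protocol behind Eq. (4) uses three experiments and does not need to know $u$. It tracks the log-likelihood ratio of each cell. While no cell stands out, it runs one experiment on all cells. When a leader stands out, it runs a second experiment on the leader and a third on all the others. It may switch between these modes any number of times.

For a cq pair, define

$$\varphi_Q(s)=\max_x\big[-\log\operatorname{Tr}T_x^sB_x^{1-s}\big],\qquad K_Q=\sup_{0<s<1}\,[\varphi_Q(s)+\varphi_Q(1-s)].$$

**Corollary 1.** *Consider a cq pair with $[T_x,B_x]=0$ for each $x$, such as a pair of classical channels. Then Eq. (3), with $\varphi=\varphi_Q$, is the optimal exponent over all adaptive quantum protocols. In particular $E_m=K_Q$ for every $m$.*

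Adaptivity is essential here. Let the background click with probability $1-e^{-a}$ on input 0 and never on input 1, and let the target do the reverse. Then $E_m=2a$, whereas non-adaptive protocols have exponent at most $am/(m-1)$. The gain tends to a factor of two, which is the largest possible for cq pairs at fixed $m$.

*The third cell.—* For any cq pair, the binary theorem of Ref. [8] gives $E_2=K_Q$. Corollary 1 gives $E_m=E_2$ when the outputs commute. Li's theorem gives $E_m=E_2$ when there is only one input and, by Ref. [1], for all jointly teleportation-covariant pairs. Combining a choice of input with non-commuting outputs changes the answer.

Let $0<\epsilon\le1/12$ and $|\psi\rangle=\epsilon^{3/2}|0\rangle+\sqrt{1-\epsilon^3}\,|1\rangle$. Consider the qubit cq pair

$$\begin{aligned}T_0&=|0\rangle\langle0|,&B_0&=(1-\epsilon^4)|\psi\rangle\langle\psi|+\epsilon^4|0\rangle\langle0|,\\T_1&=\operatorname{diag}(\epsilon^8,1-\epsilon^8),&B_1&=\operatorname{diag}(1-\epsilon^{24},\epsilon^{24}).\end{aligned}\tag{5}$$

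**Theorem 2.** *For the channels (5), with $\lambda=\log(1/\epsilon)$, the exponents over all adaptive quantum protocols satisfy*

$$E_2\ge9\lambda-2,\qquad E_m\le\Big(9-\frac1{22}\Big)\lambda+6\quad(m\ge3).$$

*Hence $E_3<E_2$ for all sufficiently small $\epsilon$.*

The constants are not optimized. The mechanism is as follows. The two-cell protocol gives input 0 to one cell and keeps its outputs unmeasured until the end. With three cells, the other two then receive the same input, which separates them too slowly. The protocol must learn in time whether the contest is between those two. Learning this disturbs the outputs of the first cell.

Replacing each pair $(T_x,B_x)$ by its Nussbaum–Szkoła distributions [4] gives classical channels with the same values of $\operatorname{Tr}T_x^sB_x^{1-s}$. For those channels $E_3=K_Q$ by Corollary 1. Thus the Petz–Rényi divergences between $T_x$ and $B_x$ of orders in $(0,1)$ determine $E_2$, but cannot determine $E_3$.

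Theorem 1 also limits the size of this effect.

**Proposition 1.** *For every cq pair and every fixed $m\ge2$, we have $E_2/\sqrt2\le E_m\le E_2$.*

*Erasure, depolarizing and pure-state channels.—* For erasure and depolarizing channels, Ref. [1] reduces the optimal error to that of one fixed experiment. Its probability of a flagged outcome is $r=q$ for erasure probability $q$, and $r=(1-d^{-2})q$ for depolarizing probability $q$ in dimension $d$. Equation (3) therefore gives the unrestricted exponent at all rates, with

$$\varphi(s)=-\log[r_T^sr_B^{1-s}+(1-r_T)^s(1-r_B)^{1-s}],\qquad K=2\varphi(1/2).$$

This is the familiar exponent of orthogonal signalling.

Next let the channels output fixed pure states with squared overlap $e^{-c}$, where $0<c<\infty$, and allow all experiments. Local feedback and unrestricted protocols have the respective exponents

$$\max\{c,\,2c-2R\}\qquad\text{and}\qquad\max\{c,\,2c-R\}.\tag{6}$$

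Local feedback is thus optimal at $R=0$ and strictly suboptimal for $0<R<c$. The straight-line bound of Shannon, Gallager and Berlekamp [13], applied to local feedback, gives only the second expression. The converse of Theorem 1 therefore needs a stronger argument. Receivers that finish measuring one cell before starting the next, such as conditional pulse nulling [14], lie outside the local feedback model.

*Amplitude damping channels.—* This is the example left open in Ref. [1]. Let the damping probabilities be $q_T\ne q_B$ in $(0,1)$. Put $\tau=1-q$ for each channel and $\Delta=(\sqrt{\tau_T}-\sqrt{\tau_B})^2$. With all experiments allowed, every fixed $m$ satisfies

$$-\sum_{\tau\in\{\tau_T,\tau_B\}}\log\Big[1-\frac{\Delta}{(1+\sqrt\tau)^2}\Big]\le K\le E_m\le2\log\Big[1+\frac\Delta{q_Tq_B}\Big].\tag{7}$$

For strong damping, $\tau_T,\tau_B\to0$, both ends equal $2\Delta(1+o(1))$. Local feedback then attains the unrestricted exponent to leading order. Any single experiment repeated on all cells gives at most $\Delta(1+o(1))$.

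*Conclusions.—* We have found the exact error exponent of CPF under local feedback, and hence the unrestricted exponent for classical channels, at all rates. We have also shown that a third cell can lower the unrestricted exponent of quantum channels. We have not determined $E_m$ for general non-commuting channels. For cq pairs, the worst ratio $E_m/E_2$ lies in $[1/\sqrt2,1)$, and its value remains open.

---

## Supplementary Material

Section I proves two lemmas used in the converse arguments. Sections II and III prove the two halves of Theorem 1. Section IV proves Corollary 1, Sec. V proves Theorem 2, and Sec. VI proves Proposition 1. Section VII derives Eqs. (6) and (7).

### I. Two lemmas on binary tests

For $0<\nu\le1$ let

$$f(X,Y)=(X^{-\nu}+Y^{-\nu})^{-1/\nu},$$

with $f=0$ if $XY=0$. This function is homogeneous of degree one and is at most $\min\{X,Y\}$.

**Lemma S1.** *For every $\eta>0$ and $M\ge1$ there is $\nu\in(0,1]$ with the following property. Suppose finite nonnegative sequences $a_z,b_z$ satisfy $\sum a_z\le M$, $\sum b_z\le M$, and $\sum a_z^sb_z^{1-s}\ge e^\eta$ for all $s\in(0,1)$. Then*

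$$\sum_zf(Xa_z,Yb_z)\ge f(X,Y)\qquad\text{for all }X,Y\ge0.$$

**Proof.** Discard the terms with $a_zb_z=0$ and put $\ell_z=\log(a_z/b_z)$. Choose $\delta\in(0,1/2)$ with $\delta\log M\le\eta/3$. Then choose $\Lambda$ with $e^\eta-2Me^{-\delta\Lambda}\ge e^{2\eta/3}$, and define

$$Z(s)=\sum_{|\ell_z|\le\Lambda}a_z^sb_z^{1-s}.$$

For $s\in[\delta,1-\delta]$, each omitted term is at most $(a_z+b_z)e^{-\delta\Lambda}$. So $Z(s)\ge e^{2\eta/3}$ on this interval.

For $s<\delta$, write $\delta=(1-\mu)s+\mu$ with $0<\mu\le\delta$. Hölder's inequality gives $Z(\delta)\le Z(s)^{1-\mu}M^\mu$, whence $Z(s)\ge e^{\eta/3}$. The case $s>1-\delta$ is symmetric. Thus $Z\ge e^{\eta/3}$ throughout $(0,1)$.

We may assume $X,Y>0$. Then $\log f(X,Y)=\log Y+h(\log(X/Y))$, where $h(v)=-\nu^{-1}\log(1+e^{-\nu v})$. We have $0<h'<1$ and $h''\ge-\nu/4$. With $s=h'(\log(X/Y))$, Taylor's theorem gives

$$f(Xa_z,Yb_z)\ge f(X,Y)\,a_z^sb_z^{1-s}e^{-\nu\ell_z^2/8}.$$

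Sum over $|\ell_z|\le\Lambda$ and choose $\nu$ with $\nu\Lambda^2/8\le\eta/3$. ∎

The next lemma is a form of the converses in Refs. [7,8]. We prove it because we need arbitrary families of experiments and distinct initial memory states.

**Lemma S2.** *Let $(\rho_x,\sigma_x)$ be a family of pairs of states, let $\eta>0$, and suppose*

$$-\log\operatorname{Tr}\rho_x^s\sigma_x^{1-s}\le s\alpha+(1-s)\beta-\eta$$

*for all $x$ and all $s\in(0,1)$. In each of $n$ rounds, a binary test selects $x$ by a finite-outcome instrument on its quantum memory. It then receives $\rho_x$ under the first hypothesis and $\sigma_x$ under the second. Suppose its two initial memory states are pure, with squared overlap $F$. Then its two error probabilities satisfy*

$$e^{n\alpha}p+e^{n\beta}p'\ge c_0F,$$

*where $c_0>0$ depends only on $\eta$ and an upper bound on $|\alpha|,|\beta|$.*

**Proof.** Take $f$ from Lemma S1 with $M\ge e^{\max\{|\alpha|,|\beta|\}}$. For positive operators $\Omega=\sum X_i|i\rangle\langle i|$ and $\Omega'=\sum Y_j|j'\rangle\langle j'|$, put

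$$S(\Omega,\Omega')=\sum_{i,j}f(X_i,Y_j)\,|\langle i|j'\rangle|^2.$$

The function $X\mapsto f(X,1)$ is operator monotone, since its analytic continuation preserves the upper half-plane. By Petz's monotonicity theorem for quasi-entropies [15], $S$ cannot decrease when the same channel acts on both arguments. Also, $S$ is additive over direct sums.

Let $\rho_x$ and $\sigma_x$ have eigenvalues $r_k,r_l'$ and eigenvectors $|k\rangle,|l'\rangle$. Apply Lemma S1 to

$$a_{kl}=e^\alpha r_k|\langle k|l'\rangle|^2,\qquad b_{kl}=e^\beta r'_l|\langle k|l'\rangle|^2.$$

By homogeneity, this gives $S(\Omega\otimes e^\alpha\rho_x,\Omega'\otimes e^\beta\sigma_x)\ge S(\Omega,\Omega')$.

Keep a record of each selected $x$, and rescale the two states by $e^\alpha$ and $e^\beta$ in every round. Then $S$ never decreases. It starts at $2^{-1/\nu}F$. After the final measurement it is at most $e^{n\alpha}p+e^{n\beta}p'$, because $f\le\min$. ∎

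### II. Proof of Theorem 1: achievability

We prove Eq. (4), which implies the lower bound in Eq. (3). The identity $E(0)=K$ follows from Eq. (2).

**A. Choice of experiments.** Fix $\theta$ and $E<\min\{K,\varphi(\theta)/\theta\}$. Choose $s\le1/2$ and experiments $x_0,x_1,x_2$ with

$$\varphi_{x_0}(\theta)/\theta>E,\qquad\varphi_{x_1}(s)+\varphi_{x_2}(1-s)>E.\tag{S1}$$

We can arrange that $s\le\theta\le1-s$.

- If $\theta<s$, replace $\theta$ by $s$ and choose $x_0$ again. Equation (2) permits this, and it only strengthens Eq. (4).
- If $\theta>1-s$, replace $(s,x_1,x_2)$ by $(1-\theta,x_0,x_0)$. Equation (S1) still holds because $\varphi_{x_0}(t)/t$ is nonincreasing.

With a small probability, replace each outcome of these three experiments by a uniformly random one. This preserves Eq. (S1) and makes the log-likelihood ratio $\ell=\log[T_x(z)/B_x(z)]$ bounded. Randomization does not change $P_u^{\mathcal X}$, since the average error is linear in the protocol.

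Let $L_j$ be the accumulated log-likelihood ratio of cell $j$. A *leader* is a cell with the largest $L_j$. Let $\mathbb E$ denote expectation when all cells contain the background. A protocol that outputs the final leader $k$ has error

$$P=\frac1m\,\mathbb E\sum_{j\ne k}e^{L_j}.\tag{S2}$$

**B. The potential.** For small $\delta>0$, define convex functions $g,\hat g$ that vanish at $-\infty$ by

$$g'(t)=\delta\log(1+e^{\theta t}),\qquad\hat g'(t)=\min\{g'(t),s\}.$$

They satisfy

$$0<g''\le\min\{\delta,\theta g'\},\qquad0\le\hat g(t)\le g(t)\le(\delta/\theta)e^{\theta t}.\tag{S3}$$

Define

$$U(L)=\min_{k}\ \min_{w\in\mathbb R}\Big[w+\hat g(L_k-w)+\sum_{j\ne k}g(L_j-w)\Big].\tag{S4}$$

Since $g-\hat g$ is nondecreasing, any leader is a minimizing $k$. Since $m\ge2$, a minimizing $w$ exists. At the minimum, the weights

$$p_k=\hat g'(L_k-w),\qquad p_j=g'(L_j-w)\quad(j\ne k)$$

sum to one.

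The next estimate charges each cell an error proportional to its weight. This makes the total error independent of $m$.

**Lemma S3.** *Let $Y$ be a random variable with $|Y|\le\Lambda$ and $\mathbb Ee^{rY}\le1$, where $r\in[\theta,1]$. Suppose $p=g'(t)\le r$ and $\sqrt\delta\,\Lambda e^\Lambda\le1$. Then*

$$\mathbb E\,e^{g(t+Y)-g(t)}\le e^{\eta p},\qquad\eta=\sqrt\delta\,\Lambda^2e^{2\Lambda}.$$

**Proof.** Suppose first that $p\ge\sqrt\delta$. Then

$$g(t+Y)-g(t)\le pY+\delta\Lambda^2/2\le pY+\eta p,$$

and Jensen's inequality gives $\mathbb Ee^{pY}\le1$.

Now suppose $p<\sqrt\delta$. By Eq. (S3), $(\log g')'\le r$. So $g'(t+v)\le pe^{rv}$ for $v\ge0$, with the reverse inequality for $v\le0$. Integrating gives, for either sign of $Y$,

$$g(t+Y)-g(t)\le pZ,\qquad Z=(e^{rY}-1)/r.$$

Here $\mathbb EZ\le0$ and $|Z|\le\Lambda e^\Lambda$, so $|pZ|\le1$. Therefore $\mathbb Ee^{pZ}\le1+p^2\Lambda^2e^{2\Lambda}\le e^{\eta p}$. ∎

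**C. The protocol.** In each round, compute the minimizing $k$ and $w$ in Eq. (S4) and use one of the two modes below.

To bound the new potential, we keep $k$ and replace $w$ by $w-\kappa$, for a constant $\kappa$ that depends on the mode. The argument $L_j-w$ then increases by $Y_j=\ell_j+\kappa$. Given the past, these increments are independent. They are bounded by a constant $\Lambda$ that does not depend on $\delta$, $m$ or $u$.

*Search mode: $g'(L_k-w)\le s$.* Use $x_0$ on every cell and take $\kappa=\varphi_{x_0}(\theta)/\theta$, so that $\mathbb Ee^{\theta Y_j}=1$. In this mode $\hat g(L_k-w)=g(L_k-w)$, and all weights are at most $s\le\theta$. Bound the new value of $\hat g$ by $g$ and apply Lemma S3 with $r=\theta$. This gives

$$\mathbb E[e^{U(L+\ell)}\mid\text{past}]\le e^{U(L)-\kappa+\eta}.$$

*Confirmation mode: $g'(L_k-w)>s$.* Use $x_1$ on the leader and $x_2$ on all other cells. Take $\kappa=\varphi_{x_2}(1-s)/(1-s)$.

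Now $p_k=s$, and the other weights sum to $1-s$. Lemma S3 with $r=1-s$ bounds the joint contribution of the other cells by $e^\eta$. Since $\hat g'$ is $\delta$-Lipschitz, the leader contributes at most

$$\mathbb E\,e^{sY_k+\delta\Lambda^2/2}=e^{s\kappa-\varphi_{x_1}(s)+\delta\Lambda^2/2}.$$

Hence

$$\mathbb E[e^{U(L+\ell)}\mid\text{past}]\le e^{U(L)-\varphi_{x_1}(s)-\varphi_{x_2}(1-s)+\eta+\delta\Lambda^2/2}.$$

By Eq. (S1), we can fix $\delta$ so small that both modes give at most $e^{U(L)-E}$. After $u$ rounds, $\mathbb Ee^{U}\le e^{U(0)-uE}$.

**D. Initial and final values.** Taking $w=\theta^{-1}\log m$ in Eq. (S4) and using Eq. (S3) gives

$$U(0)\le\theta^{-1}(\log m+\delta).$$

The function $g$ grows quadratically at $+\infty$ and is asymptotic to $(\delta/\theta)e^{\theta t}$ at $-\infty$. So there is a constant $C_1$ with $e^t\le C_1(e^{g(t)}-1)$ for all real $t$. At the minimizing $k$ and $w$,

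$$\sum_{j\ne k}e^{L_j}\le C_1e^w\sum_{j\ne k}\big(e^{g(L_j-w)}-1\big)\le C_1e^{w+\sum_{j\ne k}g(L_j-w)}\le C_1e^{U(L)}.$$

Substituting in Eq. (S2) proves Eq. (4) with $C=C_1e^{\delta/\theta}$. ∎

### III. Proof of Theorem 1: converse

It suffices to consider a deterministic protocol. Let $P$ be its error. Let $Q_t$ be the error of the maximum-likelihood decision after its first $t$ rounds, with ties broken by a fixed rule. Then $Q_0\ge1/2$ and $Q_u\le P$.

**A. The remaining rounds gain at most $K$ each.** This step follows the splitting argument of Ref. [13].

Fix $\eta>0$ and a transcript of length $t$. Order its probabilities under the $m$ hypotheses as $a_1\ge\dots\ge a_m$, and pair consecutive hypotheses. Two hypotheses differ only in two cells, so Lemma S2 applies to each pair with $\alpha=\beta=K+\eta$ and $F=1$. The two conditional errors of a pair therefore sum to at least $c_0e^{-(K+\eta)(u-t)}$.

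Since $2\sum_ia_{2i}\ge\sum_{i\ge2}a_i$, summing over pairs and transcripts gives

$$P\ge\tfrac12c_0\,Q_t\,e^{-(K+\eta)(u-t)}\qquad(0\le t\le u).\tag{S5}$$

Taking $t=0$ bounds the exponent by $K$. This settles $R=0$.

**B. Stopping when a cell first leads.** Let $0<R'<R$ and put $E=E(R')$. We show that the exponent is at most $E$. This suffices, because $E(\cdot)$ is finite and convex, hence continuous at $R>0$. By part A we may assume $E<K$.

Define $\theta_*\in(0,1)$ by

$$\theta_*K=\theta_*E+(1-\theta_*)R'.\tag{S6}$$

For $\theta>\theta_*$ we have $E+(1-\theta)R'/\theta<K$. The definition (3) then forces

$$\varphi(\theta)\le\theta E+(1-\theta)R'\qquad(\theta_*<\theta<1).\tag{S7}$$

Fix $0<\eta<(R-R')/2$. For any experiment $x$, put

$$a_z=e^{E+\eta}T_x(z),\qquad b_z=e^{\theta_*K+\eta}\,T_x(z)^{\theta_*}B_x(z)^{1-\theta_*}.$$

With $\theta=s+(1-s)\theta_*$, Eqs. (S6) and (S7) give

$$\sum_za_z^sb_z^{1-s}=e^{\eta+\theta E+(1-\theta)R'-\varphi_x(\theta)}\ge e^\eta.$$

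So Lemma S1 applies, with $M=e^{K+\eta}$ and the same $f$ for all experiments.

For a transcript $h$ of length $t$, let $P_j(h)$ be its probability when cell $j$ is the target. Let $P_\varnothing(h)$ be its probability when all cells are background. Define

$$W_j(h)=f\Big(e^{(E+\eta)t}P_j(h),\ e^{(\theta_*K+\eta)t}P_j(h)^{\theta_*}P_\varnothing(h)^{1-\theta_*}\Big).$$

The outcomes of cells other than $j$ multiply both arguments by the same factor. By homogeneity and Lemma S1, the sum of $W_j$ over the one-round extensions of $h$ is at least $W_j(h)$.

Stop a transcript at the first $t\ge1$ at which $j$ is the maximum-likelihood decision, or at $t=u$ if this never happens. The sum of $W_j$ over the stopped transcripts is at least $f(1,1)$.

If $j$ never becomes the decision, the first argument of $f$ gives

$$W_j(h)\le e^{(E+\eta)u}P_j(h).$$

If $j$ first becomes the decision at time $t$, we use the second argument. Equation (S6) and the inequality $X^{\theta_*}Y^{1-\theta_*}\le X+Y$ give

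$$W_j(h)\le e^{\eta u}\big[e^{Eu-K(u-t)}P_j(h)+e^{R'u}P_\varnothing(h)\big].$$

Now average over $j$, using three facts.

- The average $P_j$-probability that $j$ never becomes the decision is at most $Q_u$.
- The average $P_j$-probability that $j$ first becomes the decision at time $t$ is at most $2Q_{t-1}$. The factor 2 is needed only for $t=1$.
- The average $P_\varnothing$-probability that $j$ ever becomes the decision is at most $u/m$, since there is one decision at each time.

We obtain

$$f(1,1)\,e^{-\eta u}\le e^{Eu}\Big[Q_u+2\sum_{t=1}^ue^{-K(u-t)}Q_{t-1}\Big]+\frac{u\,e^{R'u}}m.$$

For $m=m_u$, the last term is $o(e^{-\eta u})$. By Eq. (S5), the bracket is at most $C_2\,u\,e^{\eta u}P$, where $C_2$ does not depend on $u$ or on the protocol. So the exponent is at most $E+2\eta$. Letting $\eta\to0$ completes the proof. ∎

### IV. Proof of Corollary 1 and the gain from adaptivity

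If $T_x$ and $B_x$ commute, each channel can be implemented by drawing a label $z$ and preparing the corresponding common eigenvector. Condition a general protocol on all previous inputs and labels. Its memory state is then independent of the hypothesis. So are the distributions of its next inputs and of its final decision.

The protocol is therefore equivalent to a randomized local feedback protocol, with one experiment for each input $x$. Conversely, every such local protocol is an admissible general protocol. Theorem 1 applies with $\varphi=\varphi_Q$. ∎

In the click example, $\varphi_0(s)=(1-s)a$ and $\varphi_1(s)=sa$, so $K=2a$. A non-adaptive protocol is a mixture of fixed input schedules. Suppose cell $j$ receives input 1 exactly $n_j$ times. Some two cells $i,j$ have $|n_i-n_j|\le u/(m-1)$.

Under hypotheses $i$ and $j$, neither of these cells clicks with probabilities $e^{-a(u+n_i-n_j)}$ and $e^{-a(u+n_j-n_i)}$, respectively. The other cells have the same law under both hypotheses. Hence the error is at least $m^{-1}e^{-aum/(m-1)}$.

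### V. Proof of Theorem 2

Write $\varphi_x(s)=-\log\operatorname{Tr}T_x^sB_x^{1-s}$ for the states (5).

**A. Two cells.** The smaller eigenvalue of $B_0$ is at most $\epsilon^4$. Thus $B_0^{3/4}\le(1-\epsilon^4)^{-1/4}B_0+\epsilon^3I$, and

$$\operatorname{Tr}T_0^{1/4}B_0^{3/4}\le3\epsilon^3,\qquad\operatorname{Tr}T_1^{3/4}B_1^{1/4}\le2\epsilon^6.$$

Use input 0 on one cell and input 1 on the other. The quantum Chernoff bound [3] gives $P_u(2)\le(6\epsilon^9)^u$. Hence $E_2\ge9\lambda-2$.

**B. A bound for the last rounds.** We have $B_0^{1-s}\ge B_0$, and operator monotonicity gives $B_0^{1-s}\ge\epsilon^{4(1-s)}|0\rangle\langle0|$. Together with the diagonal form of $T_1$ and $B_1$, this yields

$$\varphi_0(s)\le\lambda\min\{3,4(1-s)\},\qquad\varphi_1(s)\le\lambda\min\{8s,24(1-s)\}+\log2.$$

Consequently, $\varphi_Q(s)+\varphi_Q(1-s)-\log4$ is at most $\lambda(3+24s)$ for $s\le1/4$. For $1/4\le s\le1/2$ it is at most $\lambda\max\{12(1-s),8\}\le9\lambda$. By the symmetry $s\leftrightarrow1-s$, it is at most $9\lambda$ everywhere. So for every $\kappa\in[0,24]$ and all $s\in(0,1)$,

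$$\varphi_Q(s)+\varphi_Q(1-s)\le\lambda\,[9+\kappa(s-\tfrac14)]+\log4.\tag{S8}$$

Suppose that $n$ rounds remain and that the memory states under two hypotheses dominate $\epsilon^a|\chi\rangle\langle\chi|$ and $\epsilon^{a'}|\chi'\rangle\langle\chi'|$. Here $\chi,\chi'$ are unit vectors with squared overlap $\epsilon^d$, and we assume $|a-a'|\le24n$. We claim that the final errors under these two hypotheses sum to at least

$$c_\epsilon\,5^{-n}\epsilon^{9n+J},\qquad J=d+\max\Big\{\frac{a+3a'}4,\frac{3a+a'}4\Big\},\tag{S9}$$

where $c_\epsilon>0$ depends only on $\epsilon$.

To see this, assume $a\le a'$ and put $\kappa=(a'-a)/n$. By Eq. (S8), Lemma S2 applies with

$$\alpha=\lambda(9+\tfrac34\kappa)+\log5,\qquad\beta=\lambda(9-\tfrac14\kappa)+\log5,\qquad\eta=\log\tfrac54.$$

Both $\epsilon^ae^{-n\alpha}$ and $\epsilon^{a'}e^{-n\beta}$ equal $5^{-n}\epsilon^{9n+(a+3a')/4}$. Since errors are positive linear functions of the initial state, Eq. (S9) follows.

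**C. Following one overlap through the protocol.** It suffices to treat $m=3$. Since $P_u(3)$ is nonincreasing in $u$, we may take $u=11k$. Put $t=7k$ and $n=4k$.

We may assume that the protocol starts in a pure state and that its operations are isometries. The channels measure their inputs. So each round applies to the memory one of eight Kraus operators $A_{\mathbf x}$, indexed by the input triple, with $\sum_{\mathbf x}A_{\mathbf x}^\dagger A_{\mathbf x}=I$. It then appends the three outputs. For any vectors $v,v'$, some triple satisfies

$$|\langle A_{\mathbf x}v|A_{\mathbf x}v'\rangle|\ge|\langle v|v'\rangle|/8.\tag{S10}$$

We construct two unnormalized vectors $v,v'$, both initially equal to the starting state. In each of the first $t$ rounds, choose a triple satisfying Eq. (S10), apply its Kraus operator to both vectors, and append outputs as follows.

1. In the first $k$ rounds, append $|000\rangle$ to both vectors. Afterwards, give the name "cell 1" to a cell that has received input 0 most often, say $N$ times.
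2. In the next $6k$ rounds, do the same with one exception. Whenever cell 1 receives input 0, append $|\psi\rangle$ instead of $|0\rangle$ in that cell's position of $v'$. Let $N'$ be the number of these rounds.

Let $n_j$ count the inputs 0 received by cell $j$ in these $t$ rounds. Name the other two cells so that $n_2\ge n_3$. Then

$$n_1=N+N',\qquad N\le k,\qquad n_2\le N+6k.\tag{S11}$$

The outputs satisfy

$$T_0=|0\rangle\langle0|,\quad B_0\ge\epsilon^4|0\rangle\langle0|,\quad B_0\ge\tfrac12|\psi\rangle\langle\psi|,\quad T_1\ge\epsilon^8|0\rangle\langle0|,\quad B_1\ge\tfrac12|0\rangle\langle0|.$$

Let $\omega_j$ be the state after $t$ rounds when cell $j$ is the target. Keeping only the selected branch gives

$$\omega_1\ge8^{-t}\epsilon^{w_1}|v\rangle\langle v|,\qquad\omega_j\ge8^{-t}\epsilon^{w_j}|v'\rangle\langle v'|\quad(j=2,3),$$

where

$$\begin{aligned}w_1&=8(t-n_1)+4(n_2+n_3),\\w_2&=8(t-n_2)+4(N+n_3),\\w_3&=8(t-n_3)+4(N+n_2).\end{aligned}$$

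Write $\|v\|^2=\epsilon^b$, $\|v'\|^2=\epsilon^{b'}$ and $|\langle v|v'\rangle|^2=\epsilon^\gamma$. The Kraus operators are contractions, so $b,b'\ge0$. The Cauchy–Schwarz inequality and Eq. (S10) give

$$b+b'\le\gamma\le3N'+\Gamma,\qquad\Gamma=\frac{2t\log8}\lambda\le12k.\tag{S12}$$

The last inequality uses $\epsilon\le1/12$.

**D. One of two pairs is left too hard.** A small $b'$ will leave hypotheses 2 and 3 hard to separate, and a large $b'$ will do the same for hypotheses 1 and 2. We apply Eq. (S9) to both pairs, setting aside the common factor $8^{-t}$.

For the pair $(2,3)$, take $a=w_2+b'$, $a'=w_3+b'$ and $d=0$. Then $0\le a'-a=12(n_2-n_3)\le24n$. The resulting value of $J$ is

$$J_{23}=9t-G_0,\qquad G_0=t-4N-n_2+5n_3-b'.$$

For the pair $(1,2)$, take $a=w_1+b$, $a'=w_2+b'$ and $d=\gamma-b-b'$. Since $w_2-w_1=12N+8N'-12n_2$, Eq. (S12) gives $|a-a'|\le12t+\Gamma\le24n$. Using $b\ge0$ and $\gamma\le3N'+\Gamma$, we find

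$$\begin{aligned}d+\tfrac14(a+3a')&\le8t+n_1-5n_2+4n_3-\tfrac14b'+\Gamma,\\d+\tfrac14(3a+a')&\le8t-5N-3N'+n_2+4n_3-\tfrac34b'+\Gamma.\end{aligned}$$

In the second line, Eq. (S12) gives $3N'\ge\frac14(b'-\Gamma)$. Therefore

$$J_{12}\le9t-\min\{G_1,G_2\}+\tfrac54\Gamma,$$

where

$$G_1=t-n_1+5n_2-4n_3+\tfrac14b',\qquad G_2=t+5N-n_2-4n_3+b'.$$

The quantity $b'$, which the protocol controls, cancels in two combinations. By Eq. (S11) and $n_2\ge n_3$,

$$\begin{aligned}G_0+4G_1&=t-4N+4(t-n_1)+19n_2-11n_3\ge3k,\\G_0+G_2&=2(t-n_2)+N+n_3\ge2(k-N)+N\ge k.\end{aligned}$$

So either $G_0\ge k/2$, or both $G_1$ and $G_2$ exceed $k/2$. In either case, one of the two pairs has $J\le9t-k/2+\frac54\Gamma$. Equation (S9) now gives

$$3P_u(3)\ge c_\epsilon\,8^{-7t/2}\,5^{-n}\,\epsilon^{9u-k/2}\ge c_\epsilon\,e^{-6u}\,\epsilon^{(9-1/22)u}.$$

This proves the theorem. ∎

### VI. Proof of Proposition 1

We know that $E_m\le E_2=K_Q$. Fix $s\le1/2$ and put $H=\varphi_Q(s)+\varphi_Q(1-s)$. We describe two protocols.

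The first uses the same optimal input on every cell. The multiple Chernoff theorem [5] gives it exponent $2\varphi_Q(1/2)$. For each input, $-\log\operatorname{Tr}T_x^sB_x^{1-s}$ is concave and nonnegative in $s$. Hence

$$E_m\ge2\varphi_Q(1/2)\ge\frac H{2(1-s)}.\tag{S13}$$

This protocol is non-adaptive, which also shows that adaptivity gains at most a factor of two.

The second protocol measures each cell in blocks. We use two known facts about the Petz and sandwiched Rényi divergences $D_\alpha$ and $\widetilde D_\alpha$, for $\alpha\in[1/2,1)$.

- There are measurements on $k$ copies of two states whose classical Rényi divergence of order $\alpha$, divided by $k$, tends to $\widetilde D_\alpha$ [16].
- $\widetilde D_\alpha\ge\alpha D_\alpha$ [17].

Note that

$$\varphi_Q(s)=s\max_xD_{1-s}(B_x\|T_x),\qquad\varphi_Q(1-s)=s\max_xD_{1-s}(T_x\|B_x).$$

Apply the two facts with $\alpha=1-s$ to the maximizing inputs. Then apply Theorem 1 to the resulting two experiments, treating $k$ rounds as one. Letting $k\to\infty$ gives

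$$E_m\ge(1-s)H.\tag{S14}$$

The product of the bounds (S13) and (S14) is $H^2/2$, so one of them is at least $H/\sqrt2$. Taking the supremum over $s$ proves the claim. ∎

### VII. Details of the examples

**A. Pure states.** Projecting onto the target state gives $\varphi_x(s)=(1-s)c$, and projecting onto the background state gives $\varphi_x(s)=sc$. Data processing for the sandwiched divergence of order $\max\{s,1-s\}$ [18] shows that no measurement exceeds the larger of these. Thus $\varphi(s)=c\max\{s,1-s\}$ and $K=2c$.

With $\rho=(1-\theta)/\theta$, Eq. (3) becomes

$$E(R)=\sup_{\rho>0}\big[c\min\{2,\max\{1,\rho\}\}-\rho R\big]=\max\{c,2c-2R\}.$$

An unrestricted protocol receives one of $m$ pure states with mutual inner product $y=e^{-cu}$. The minimum error for such an ensemble is [19]

$$P_u(m)=\frac{(m-1)y^2}{\big[\sqrt{1+(m-1)y}+\sqrt{1-y}\,\big]^2}.$$

This is within constant factors of $\min\{y,my^2\}$, which proves Eq. (6).

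**B. Amplitude damping.** The Kraus operators are $A_0=\operatorname{diag}(1,\sqrt\tau)$ and $A_1=\sqrt q\,|0\rangle\langle1|$.

For the lower bound we use nulling measurements, as in Ref. [1], with an optimized probe. For either channel, take the probe $\sqrt{1-p}\,|00\rangle+\sqrt p\,|11\rangle$ with $p=1/(1+\sqrt\tau)$. Project the output onto the unit vector proportional to $\sqrt{p\tau}\,|00\rangle-\sqrt{1-p}\,|11\rangle$. This outcome never occurs for the chosen channel. For the other channel it has probability

$$\pi_\tau=\frac{p(1-p)\Delta}{1-p+p\tau}=\frac\Delta{(1+\sqrt\tau)^2}.$$

Nulling the target gives $\varphi(s)\ge-(1-s)\log(1-\pi_{\tau_T})$. Nulling the background gives $\varphi(1-s)\ge-(1-s)\log(1-\pi_{\tau_B})$. Letting $s\to0$ proves the first inequality in Eq. (7).

The upper bound is a standard fidelity argument. Put

$$\zeta=\frac{\sqrt{q_Tq_B}}{1-\sqrt{\tau_T\tau_B}},\qquad\text{so that}\qquad\zeta^{-2}=1+\frac\Delta{q_Tq_B}.$$

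Direct multiplication gives

$$\zeta A_0^{(T)\dagger}A_0^{(B)}+A_1^{(T)\dagger}A_1^{(B)}=\zeta I.$$

Apply Uhlmann's theorem with the contraction $\operatorname{diag}(\zeta,1)$ on the environment. It shows that applying the two channels to parts of two states multiplies their root fidelity by at least $\zeta$. In particular $\varphi(1/2)\le-\log\zeta<\infty$, so Theorem 1 gives $K\le E_m$.

Two hypotheses differ in two cells, so their final root fidelity is at least $\zeta^{2u}$. Hence $P_u(m)\ge\zeta^{4u}/(2m)$, which is the last inequality in Eq. (7).

Finally, one repeated experiment has exponent $2\varphi_x(1/2)\le-2\log\zeta$. For strong damping this is $\Delta(1+o(1))$.
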